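# A Short Proof of Last-Iterate Convergence for Exact and Inexact ACVI

Claude

*Autonomous unpublished manuscript*

## Abstract

Chavdarova et al. (2024) proved that the last iterate of ACVI, a first-order interior-point method for monotone variational inequalities, has gap $\mathcal O(1/\sqrt K)$, even when its subproblems are solved approximately. Their argument follows the central path and treats three variants of the method separately. We give one short proof for all three. Every barrier step lies within a fixed distance of a Euclidean projection, so the barrier can be counted as one more subproblem error. The whole run is then a perturbed iteration of a single Douglas–Rachford map, and three elementary lemmas give the rate. The proof uses no central path and no limit in the barrier weight. It also removes a strict monotonicity or strict convexity assumption and, for the logarithmic barrier, replaces "sufficiently small barrier weight" by an explicit threshold.

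## 1 Introduction

Given a continuous operator $F$ and a convex set $\mathcal C\subset\mathbb R^n$, the constrained variational inequality (VI) asks for $x^\star\in\mathcal C$ with

$$\langle F(x^\star),x-x^\star\rangle\ge0\qquad\forall x\in\mathcal C.\tag{cVI}$$

We consider sets described by convex inequalities and linear equalities:

$$\mathcal C=\{x\in\mathbb R^n:\ \varphi_i(x)\le0,\ i\in[m],\ \ \mathbf Cx=d\}.\tag{CS}$$

Projecting onto such a set can be expensive. The ACVI method of Yang et al. (2023) avoids this by combining a logarithmic barrier with the alternating direction method of multipliers (ADMM). Its outer loop decreases the barrier weight $\mu$. Its inner loop updates a variable $x$ for the equalities, a variable $y$ for the inequalities, and a multiplier $\lambda$ that couples them.

Chavdarova et al. (2024, Theorems 3.1, 3.2 and 4.1) established an $\mathcal O(1/\sqrt K)$ last-iterate rate for ACVI, for an inexact variant, and for a variant with projections. Their proofs pass through some thirty intermediate statements. For the barrier variants, they compare the iterates with a point on the central path and with the solutions of an auxiliary problem that changes at every step, and then let $\mu\to0$. We know of no other proof of these theorems. Two questions arise:

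- *Is the central path needed to analyze ACVI?*
- *Can one argument cover the exact, inexact and projected methods?*

We show that the central path is unnecessary and that one argument suffices. The solution of the barrier subproblem is within $\sqrt{m\mu/\beta}$ of a projection onto the inequality constraints, where $\beta$ is the ADMM penalty. Consequently, in the variable $z=y+\lambda/\beta$, every variant approximately iterates the same map, which does not depend on $\mu$. A telescoping sum bounds the length of the last step, and this length bounds the gap.

Our contributions are the following.

- We prove the three theorems together, using three short lemmas and textbook existence results (App. A and B).
- We drop the assumption that $F$ is strictly monotone or some $\varphi_i$ is strictly convex, which served to construct the central path.
- We show that an initial weight $\mu_{-1}\le K^{-3}$ is small enough for the logarithmic barrier.

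### 1.1 Related Works

**Splitting methods and their rates.** The Douglas–Rachford method for monotone operators is due to Lions & Mercier (1979). Its equivalence with ADMM is due to Gabay (1983); see also Eckstein & Bertsekas (1992). Both ACVI papers mention this equivalence as background. He & Yuan (2015) proved an $\mathcal O(1/\sqrt K)$ rate for the fixed-point residual. Davis & Yin (2016, 2017) converted residual rates into rates for objective values and VIs, and our last step follows that pattern.

**Inexact fixed-point iterations.** Liang et al. (2016) obtained the residual rate under errors with $\sum_k ke_k<\infty$, which is more restrictive than the condition needed here. Bravo et al. (2019, Theorem 3.1) proved a Banach-space bound that covers our condition, using a Markov reward process. Lemma B.3 is an elementary Euclidean counterpart, and we claim no novelty for its rate. Both papers also treat a varying operator as a fixed operator plus an error. We apply their idea to the barrier.

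**Barriers as smoothed projections.** Chua & Li (2013) used barrier proximal maps to approximate projections onto cones; see Hien & Chua (2018) for general convex sets. Lemma B.1 is an estimate of this kind, and rests on the classical duality gap $m\mu$ (Boyd & Vandenberghe, 2004, §11.2). Pereira & Goulart (2026) describe projection and barrier splitting for conic quadratic programs, at fixed $\mu$, through a variable analogous to our $z$.

These ingredients are therefore known. What we add is their combination into a proof of the ACVI theorems that bypasses the central path.

## 2 Preliminaries

**Notation.** Norms are Euclidean and $[m]=\{1,\dots,m\}$. Let $\mathcal C_\le=\{x:\varphi_i(x)\le0,\ i\in[m]\}$ and $\mathcal C_==\{x:\mathbf Cx=d\}$. The projections onto these sets are $\Pi$ and $\Pi_=$.

**Problem.** We keep the standing assumptions of Chavdarova et al. (2024). Each $\varphi_i\in C^1(\mathbb R^n)$ is convex, $\mathbf C$ has full row rank, and $\mathcal C$ is compact, with diameter $D$. There are $s\in\mathcal C_=$ and $\gamma>0$ with $\varphi_i(s)\le-\gamma$ for all $i$. The operator $F:\mathcal X\to\mathbb R^n$ is continuous on a domain $\mathcal X\supseteq\mathcal C_=$.

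**Definition 2.1 (monotonicity).** $F$ is monotone on $\mathcal C_=$ if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'\in\mathcal C_=$.

**Definition 2.2 (gap function).** For $x\in\mathcal X$, let $\mathcal G(x,\mathcal C)=\max_{w\in\mathcal C}\langle F(x),x-w\rangle$.

**Barriers.** The logarithmic barrier is $\wp_1(r,\mu)=-\mu\log(-r)$, with value $+\infty$ for $r\ge0$. The extended barrier continues it along a tangent line:

$$\wp_2(r,\mu)=\begin{cases}-\mu\log(-r),&r\le-e^{-c/\mu},\\ \mu e^{c/\mu}r+\mu+c,&\text{otherwise.}\end{cases}$$

For a center $z$ and a weight $\mu$, the barrier subproblem has the objective

$$\psi_j(y)=\sum_{i=1}^m\wp_j(\varphi_i(y),\mu)+\frac\beta2\|y-z\|^2,\qquad j\in\{1,2\}.$$

An $\varepsilon$-minimizer is a point $y$ with $\psi_j(y)\le\min\psi_j+\varepsilon$.

**Algorithm 1 (inexact ACVI; Chavdarova et al., 2024).** Choose $\beta,\mu_{-1}>0$, $\delta\in(0,1)$ and any $y_0^{(0)},\lambda_0^{(0)}\in\mathbb R^n$. In round $t=0,\dots,T-1$, set $\mu_t=\delta\mu_{t-1}$ and repeat the following for $k=1,\dots,K$. We omit the superscript $(t)$.

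1. Find $x_k\in\mathcal X$ with $\|x_k-\bar x_k\|\le\sigma_k$, where
$$\bar x_k=\Pi_=\big(y_{k-1}-\lambda_{k-1}/\beta-F(x_k)/\beta\big).\tag{X}$$
2. Find an $\varepsilon_k$-minimizer $y_k$ of $\psi_j$ with center $x_k+\lambda_{k-1}/\beta$ and weight $\mu_t$.
3. Set $\lambda_k=\lambda_{k-1}+\beta(x_k-y_k)$.

The next round starts from $(y_K,\lambda_K)$. The original description writes $\Pi_=(v)$ as $\mathbf P_cv+d_c$ and reaches the tolerances with warm-started solvers. Only the tolerances enter the analysis. *Exact ACVI* is the case $\sigma_k=\varepsilon_k=0$ with $\wp_1$.

Chavdarova et al. take $c$ to be fixed in their main text and choose it at every step in their appendix. We cover both choices. We call $c$ *adaptive* if, as in their appendix,

$$c+\tau_i\ge\psi_1(y_{k-1})\qquad\forall i\in[m],\tag{AD}$$

where $\tau_i$ is the minimum of $\psi_2$ with its $i$-th barrier term deleted.

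## 3 Convergence of Exact and Inexact ACVI for Monotone VIs

The constants hidden below do not depend on $K$, $t$ or $\mu_{-1}$. Theorem B.4 gives them explicitly.

### 3.1 The last iterate of exact ACVI

**Theorem 3.1 (rate of exact ACVI).** *Let $F$ be monotone on $\mathcal C_=$. For every $K\ge1$, every $\mu_{-1}\le K^{-3}$ and every round $t$, exact ACVI satisfies*

$$\mathcal G(x_K^{(t)},\mathcal C)\le\mathcal O(1/\sqrt K)\qquad\text{and}\qquad\|x_K^{(t)}-y_K^{(t)}\|\le\mathcal O(1/\sqrt K).\tag{Rate}$$

### 3.2 The last iterate of inexact ACVI

**Theorem 3.2 (rate of inexact ACVI).** *Let $F$ be monotone on $\mathcal C_=$ and $L$-Lipschitz on $\mathcal X$, and suppose that*

$$\sup_{N\ge1}\frac1{\sqrt N}\sum_{k=1}^Nk\,(\sigma_k+\sqrt{\varepsilon_k})<\infty.\tag{Err}$$

*For every $K\ge1$ and $\mu_{-1}\le K^{-3}$, Algorithm 1 with $\wp_1$, or with $\wp_2$ and adaptive $c$, satisfies (Rate) in each of its $T$ rounds. The same holds for $\wp_2$ with any fixed $c>0$, provided $\mu_{-1}$ is also below a threshold independent of $K$.*

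The original theorem assumes that the corresponding limit is finite, which implies (Err). Its constants are expressed through the initial point of the round under consideration. Applying Theorem B.4 to that round alone gives the same kind of bound. Applying it to the whole run gives constants in terms of $T$ and the initial point of the run.

A fixed $c$ must be positive: App. C shows that (Rate) can fail otherwise.

## 4 Specialization to Simple Inequality Constraints

When $\Pi$ is cheap to compute, step 2 can be replaced by $y_k=\Pi(x_k+\lambda_{k-1}/\beta)$, and one round suffices. This method is called P-ACVI when $\sigma_k=0$, and PI-ACVI otherwise.

**Theorem 4.1 (rate of P-ACVI and PI-ACVI).** *If $F$ is monotone on $\mathcal C_=$, then P-ACVI satisfies (Rate) for all $K\ge1$. So does PI-ACVI if, in addition, $F$ is Lipschitz on $\mathcal X$ and (Err) holds with $\varepsilon_k=0$.*

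## 5 Discussion

For small barrier weights, the three ACVI methods are the same Douglas–Rachford iteration with different errors. This view also explains the hypotheses. Condition (Err) controls the weighted sum that appears when the step lengths are telescoped. Lipschitz continuity is used only to handle an inexact $x$-step, so the exact methods do not need it.

## A Additional Background

We use two existence results from Facchinei & Pang (2003).

**(F1) Solutions and multipliers** (Corollary 2.2.5 and Proposition 1.3.4). Since $F$ is continuous and $\mathcal C$ is nonempty, compact and convex, (cVI) has a solution $x^\star$. Since Slater's condition holds, there are $\nu_i^\star\ge0$ with $\nu_i^\star\varphi_i(x^\star)=0$ such that $\lambda^\star=\sum_i\nu_i^\star\nabla\varphi_i(x^\star)$ satisfies $F(x^\star)+\lambda^\star\perp\ker\mathbf C$.

**(F2) Strongly monotone VIs** (Theorem 2.3.3). A VI with a continuous, strongly monotone operator on a nonempty closed convex set has exactly one solution.

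A map $Q$ is *firmly nonexpansive* if $\|Qv-Qv'\|^2\le\langle Qv-Qv',v-v'\rangle$ for all $v,v'$. Expanding squares shows that $Q$, $I-Q$ and $2Q-I$ are then nonexpansive, that is, 1-Lipschitz. The projection $\Pi$ is firmly nonexpansive, and $\Pi z$ is the point of $\mathcal C_\le$ characterized by

$$\langle z-\Pi z,w-\Pi z\rangle\le0\qquad\forall w\in\mathcal C_\le.\tag{1}$$

## B Missing Proofs

### B.1 Setting and notations

Throughout, $F$ is monotone on $\mathcal C_=$. Either $F$ is $L$-Lipschitz on $\mathcal X$, or all $\sigma_k$ vanish. In the latter case we put $L=0$ in the formulas.

**The variable.** Let $u_k=\lambda_k/\beta$ and $z_k=y_k+u_k$. By step 3, $z_k=x_k+u_{k-1}$ for $k\ge1$. Thus $z_k$ is the center used in step 2.

**The map.** Apply (F2) to the operator $x\mapsto x+F(x)/\beta-v$ on $\mathcal C_=$. For each $v$ it gives a unique point $x=Jv$ with $x=\Pi_=(v-F(x)/\beta)$. The map $J$ is firmly nonexpansive, because $x=Jv$ and $x'=Jv'$ satisfy

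$$\langle v-v',x-x'\rangle=\|x-x'\|^2+\tfrac1\beta\langle F(x)-F(x'),x-x'\rangle.$$

Hence $(2J-I)(2\Pi-I)$ is nonexpansive, and so is the Douglas–Rachford map

$$Sz=\tfrac12z+\tfrac12(2J-I)(2\Pi z-z)=z-\Pi z+J(2\Pi z-z).$$

**The fixed point.** Put $z^\star=x^\star+\lambda^\star/\beta$. By (F1), convexity of the $\varphi_i$ and (1), we have $\Pi z^\star=x^\star$ and $J(x^\star-\lambda^\star/\beta)=x^\star$. Therefore $Sz^\star=z^\star$. Since $2S-I$ is nonexpansive, the parallelogram law gives

$$\|Sz-z^\star\|^2+\|Sz-z\|^2\le\|z-z^\star\|^2.\tag{2}$$

### B.2 Intermediate results

The first lemma is the only one that involves the barrier.

**Lemma B.1 (a barrier step is almost a projection).** *Let $y$ be an $\varepsilon$-minimizer of $\psi_j$ with center $z$ and weight $\mu$. If $j=2$, assume that $c$ is adaptive or that*

$$\gamma\mu e^{c/\mu}>m\mu+\tfrac\beta4\|z-s\|^2.\tag{3}$$

*Then $\|y-\Pi z\|\le\sqrt{2\varepsilon/\beta}+\sqrt{m\mu/\beta}$.*

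*Proof.* The function $\psi_j$ is closed and $\beta$-strongly convex. It therefore has a minimizer $\hat y$, and $\|y-\hat y\|\le\sqrt{2\varepsilon/\beta}$. Stationarity reads $\beta(z-\hat y)=\sum_i\nu_i\nabla\varphi_i(\hat y)$, where $\nu_i=\wp_j'(\varphi_i(\hat y),\mu)$. For both barriers, $\nu_i\ge0$ and $-\nu_i\varphi_i(\hat y)\le\mu$. Convexity of the $\varphi_i$ gives

$$\beta\langle z-\hat y,w-\hat y\rangle\le m\mu+\sum_i\nu_i\varphi_i(w)\qquad\forall w\in\mathbb R^n.\tag{4}$$

If $\hat y\in\mathcal C_\le$, then (4) at $w=\Pi z$ and (1) at $w=\hat y$ finish the proof:

$$\|\hat y-\Pi z\|^2=\langle z-\hat y,\Pi z-\hat y\rangle+\langle z-\Pi z,\hat y-\Pi z\rangle\le m\mu/\beta.$$

For $\wp_1$, the inclusion $\hat y\in\mathcal C_\le$ is automatic. For $\wp_2$, suppose that some $\varphi_i(\hat y)>0$, so that $\nu_i=\mu e^{c/\mu}$. Then (4) at $w=s$, together with $\langle z-\hat y,s-\hat y\rangle\ge-\frac14\|z-s\|^2$, shows that (3) fails. If $c$ is adaptive, then (AD) and $\wp_2\le\wp_1$ give $\psi_2(\hat y)>c+\tau_i\ge\psi_1(y_{k-1})\ge\psi_2(y_{k-1})$, which contradicts minimality. ∎

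The second lemma compares one iteration with one application of $S$.

**Lemma B.2 (an ACVI step is almost a step of $S$).** *For $k\ge1$,*

$$\|z_k-Sz_{k-1}\|\le(1+L/\beta)\sigma_k+\|y_{k-1}-\Pi z_{k-1}\|.$$

*Proof.* Let $v=y_{k-1}-u_{k-1}=2y_{k-1}-z_{k-1}$. By (X), $\bar x_k=J\big(v+(F(\bar x_k)-F(x_k))/\beta\big)$. Hence $\|x_k-Jv\|\le(1+L/\beta)\sigma_k$. Moreover,

$$z_k=x_k+u_{k-1}=(x_k-Jv)+\tfrac12z_{k-1}+\tfrac12(2J-I)v.$$

Subtract $Sz_{k-1}$. The claim follows because $2J-I$ is nonexpansive and $v-(2\Pi z_{k-1}-z_{k-1})=2(y_{k-1}-\Pi z_{k-1})$. ∎

The third lemma bounds the last step of any approximate orbit of $S$.

**Lemma B.3 (length of the last step).** *Suppose that $\|z_k-Sz_{k-1}\|\le e_k$ for $k\in[K]$, and that $\|z_0-z^\star\|+\sum_{k=1}^Ke_k\le\rho$. Then*

$$\|z_K-z_{K-1}\|+e_K\le\frac\rho{\sqrt K}+\frac2K\sum_{k=1}^Kke_k.$$

*Proof.* Put $r_k=\|Sz_{k-1}-z_{k-1}\|$, $E_k=\sum_{j=k+1}^Ke_j$ and $a_k=\|z_k-z^\star\|+E_k$. Then $a_k\le\|Sz_{k-1}-z^\star\|+E_{k-1}\le a_{k-1}$. Expanding the squares and using (2),

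$$a_{k-1}^2-a_k^2\ge\|z_{k-1}-z^\star\|^2-\|Sz_{k-1}-z^\star\|^2\ge r_k^2.$$

Thus $\sum_kr_k^2\le\rho^2$, and $\sum_kr_k\le\rho\sqrt K$ by Cauchy–Schwarz.

Now put $\theta_k=\|z_k-z_{k-1}\|+e_k$. The triangle inequality gives $\theta_k\le r_k+2e_k$. For $k\ge2$, nonexpansiveness of $S$ gives $\theta_k\le\theta_{k-1}+2e_k$. Adding the first inequality to $k-1$ times the second yields

$$k\theta_k-(k-1)\theta_{k-1}\le r_k+2ke_k,$$

with $\theta_0=0$. Sum over $k\in[K]$ and divide by $K$. ∎

### B.3 Proving Theorems 3.1, 3.2 and 4.1

We measure the solver errors, the barrier and the initialization by

$$\alpha_k=\Big(1+\frac L\beta\Big)\sigma_k+\sqrt{\frac{2\varepsilon_k}\beta},\qquad A=\sup_{N\ge1}\frac1{\sqrt N}\sum_{k=1}^Nk\alpha_k,\qquad B=\frac{\sqrt{mK^3\mu_{-1}/\beta}}{1-\sqrt\delta},$$

$$h=\|y_0^{(0)}-\Pi z_0^{(0)}\|,\qquad\rho=\|z_0^{(0)}-z^\star\|+h+4AT+2B.$$

For the projected methods, put $T=1$ and set all $\mu_t$ and $\varepsilon_k$ to zero.

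**Theorem B.4 (restatement with constants).** *Suppose that $A<\infty$. If $\wp_2$ is used with a fixed $c>0$, take $\mu_{-1}$ so small that (3) holds whenever $0<\mu\le\mu_{-1}$ and $\|z-z^\star\|\le\rho$. Let $\theta=5\rho/\sqrt K$. Then, in every round, $\|x_K-y_K\|\le\theta$ and*

$$\mathcal G(x_K,\mathcal C)\le\theta\big(\beta(\theta+2\rho+D)+\|\lambda^\star\|\big)+\frac A{\sqrt K}\big(\|F(x^\star)\|+L(\theta+\rho)\big).$$

This implies the three theorems. Indeed, (Err) gives $A<\infty$, and $A=0$ for the exact methods. The condition $\mu_{-1}\le K^{-3}$ bounds $B$, and hence $\rho$, independently of $K$. For fixed $c>0$, a threshold independent of $K$ then exists because $\mu e^{c/\mu}\to\infty$ as $\mu\downarrow0$.

*Proof.* **Step 1: the iterates stay bounded.** In round $t$, let $\eta_k=\alpha_k+\sqrt{m\mu_t/\beta}$ for $k\in[K]$. Let $\eta_0$ be the $\eta_K$ of the preceding round, or $h$ if $t=0$. Put $e_k=\eta_{k-1}+\eta_k$. Since

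$$\sum_{k\ge1}\alpha_k=\sum_{N\ge1}\frac1{N(N+1)}\sum_{k=1}^Nk\alpha_k\le\sum_{N\ge1}\frac A{(N+1)\sqrt N}\le2A\sum_{N\ge1}\Big(\frac1{\sqrt N}-\frac1{\sqrt{N+1}}\Big)=2A$$

and $K\sum_t\sqrt{m\mu_t/\beta}\le B$, the $e_k$ of the whole run sum to at most $h+4AT+2B$.

We claim that every step of the run satisfies

$$\|z_k-Sz_{k-1}\|\le e_k,\qquad\|z_k-z^\star\|\le\rho,\qquad\|y_k-\Pi z_k\|\le\eta_k.\tag{5}$$

The third inequality holds at the initial point, and we proceed by induction. Lemma B.2 gives the first inequality. Each step so far has therefore increased the distance to $z^\star$ by at most its $e_k$, which gives the second. Lemma B.1 then gives the third, which is trivial for the projected methods.

**Step 2: the last step is short.** In every round, $\sum_{k=1}^Kk\eta_k\le(A+B)\sqrt K$. In particular $\eta_0\le h+A+B$, and so

$$\sum_{k=1}^Kke_k\le\eta_0+3\sum_{k=1}^Kk\eta_k\le(h+4A+4B)\sqrt K\le2\rho\sqrt K.$$

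By Step 1, every round also satisfies $\|z_0-z^\star\|+\sum_{k=1}^Ke_k\le\rho$. Lemma B.3 yields

$$\|z_K-z_{K-1}\|+\eta_{K-1}+\eta_K\le\theta.\tag{6}$$

**Step 3: a short step gives a small gap.** Write $p=\Pi z_K$ and $q=z_K-p$. By (5), $y_k$ is within $\eta_k$ of $\Pi z_k$, and so $u_k$ is within $\eta_k$ of $(I-\Pi)z_k$. Since $\Pi$ and $I-\Pi$ are nonexpansive, (6) gives

$$\|y_{K-1}-p\|\le\theta-\eta_K,\qquad\|u_{K-1}-q\|\le\theta-\eta_K.$$

Also $\|u_K-q\|\le\eta_K$ and $\|x_K-\bar x_K\|\le\eta_K$. Using $p+q=x_K+u_{K-1}$, we see that each of the following vectors has norm at most $\theta$:

$$\begin{aligned}
x_K-y_K&=(u_K-q)-(u_{K-1}-q),\\
p-x_K&=u_{K-1}-q,\\
p-\bar x_K&=(u_{K-1}-q)+(x_K-\bar x_K),\\
g:=y_{K-1}-u_{K-1}-\bar x_K+q&=(y_{K-1}-p)+(x_K-\bar x_K).
\end{aligned}$$

The first line proves the first assertion. For the second, let $w\in\mathcal C$. By (X), the vector $g-q-F(x_K)/\beta$ is orthogonal to $\bar x_K-w$. Hence

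$$\tfrac1\beta\langle F(x_K),\bar x_K-w\rangle=\langle g,\bar x_K-w\rangle+\langle q,p-\bar x_K\rangle+\langle q,w-p\rangle\le\theta\big(\|\bar x_K-w\|+\|q\|\big),$$

where $\langle q,w-p\rangle\le0$ by (1).

From $\|z_K-z^\star\|\le\rho$ we get $\|p-x^\star\|\le\rho$ and $\|q-\lambda^\star/\beta\|\le\rho$. Therefore

$$\|\bar x_K-w\|+\|q\|\le\theta+2\rho+D+\|\lambda^\star\|/\beta.$$

Finally, $\sigma_K\le A/\sqrt K$ and $\|x_K-x^\star\|\le\theta+\rho$, so

$$\langle F(x_K),x_K-\bar x_K\rangle\le\frac A{\sqrt K}\big(\|F(x^\star)\|+L(\theta+\rho)\big).$$

Combining the last three displays and maximizing over $w\in\mathcal C$ completes the proof. ∎

## C Discussion on Theorems 3.1 and 3.2

The two complements below are not used in the proofs above.

**Arbitrary initial weights and many rounds.** Chavdarova et al. remark that the rate persists for any $\mu_{-1}$ after $\mathcal O(\log K)$ rounds. The same framework gives this, with a constant that does not depend on $T$.

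**Proposition C.1.** *Let $A<\infty$, use $\wp_1$ or adaptive $\wp_2$, and fix $\bar\mu>0$. There is $K_0$ such that (Rate) holds, with a constant independent of $T$, for all $\mu_{-1}\le\bar\mu$, all $K\ge K_0$ and all rounds $t$ with $\mu_{t-1}\le K^{-3}$.*

*Proof.* The fixed points of $S$ form a bounded set. Indeed, if $Sz=z$, then $p=\Pi z=J(2p-z)$ lies in the compact set $\mathcal C$. Choose $\omega>0$ so that $\mathcal C_\le$ contains the closed ball of radius $\omega$ about $s$. By (1) and the definition of $J$,

$$\omega\|z-p\|\le\langle z-p,p-s\rangle=\tfrac1\beta\langle F(p),s-p\rangle.$$

So some sphere of radius $R$ about $z^\star$ contains no fixed point. By (2) and compactness, there is $\kappa>0$ with $\|Sw-z^\star\|\le R-\kappa$ on this sphere. Comparing a point outside the sphere with its radial projection onto it gives

$$\|Sz-z^\star\|\le\max\{R+\kappa,\|z-z^\star\|\}-\kappa\qquad\forall z.$$

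By (5) and induction,

$$\|z_0^{(t)}-z^\star\|\le\max\{R+\kappa,\|z_0^{(0)}-z^\star\|\}+\max_W\sum_W(e_k-\kappa),$$

where $W$ ranges over the possibly empty blocks of consecutive steps that end at the start of round $t$.

Let $W$ have length $\ell$ and begin in round $t-i$, so that $\ell\ge(i-1)K$. Every $\eta_k$ is at most $H=h+A+\sqrt{m\bar\mu/\beta}$. Hence

$$\sum_We_k\le H+2\sum_W\eta_k\le H+4A\Big(1+\frac\ell K\Big)+2\ell\sqrt{\frac m\beta}\,\min\Big\{\frac{\delta^{-i/2}}{K^{3/2}},\ \frac{\sqrt{\bar\mu}}{(1-\sqrt\delta)(i-1)}\Big\}.$$

The first entry of the minimum uses $\mu_{t-i}\le\delta^{-i}K^{-3}$. The second uses the geometric sum of the $\sqrt{\mu_{t'}}$ and is read as $+\infty$ for $i=1$. The minimum tends to zero as $K\to\infty$, uniformly in $i$. Thus $\sum_W(e_k-\kappa)\le H+4A$ for all large $K$.

Round $t$ therefore starts at a bounded distance from $z^\star$, with $\|y_0-\Pi z_0\|\le H$. Apply Theorem B.4 to this round alone. ∎

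**A fixed $c$ must be positive.** Write points of $\mathbb R^2$ as $(a,b)$. Take the constraints $a^2+b^2-1\le0$ and $b=0$, and let $F(a,b)=(f(a),a)$ with $f(a)=1/(1+e^{-a})$. This operator is Lipschitz on $\mathbb R^2$ and strictly monotone on $\mathcal C_=$. Let $\sigma_k=(k\log k)^{-1/2}$ for $k=2,4,8,\dots$, and let all other errors vanish. The expression in (Err) then tends to zero.

Start from $y_0=\lambda_0=0$ and choose $x_k=\bar x_k-(0,\sigma_k)$. If $c\le0$, the slope of $\wp_2$ is at most $\mu$. For fixed $K$, as $\mu_{-1}\to0$, the iterates of the first round therefore converge to

$$x_k=y_k=(a_k,-\sigma_k),\qquad a_k+f(a_k)=a_{k-1},\qquad a_0=0.$$

Here $a_k\to-\infty$ and $e^{-a_k}-e^{-a_{k-1}}\to1$, so $e^{-a_k}\sim k$. Along powers of two, the limiting gap is

$$f(a_K)(a_K+1)-a_K\sigma_K\sim\sqrt{(\log K)/K},$$

and (Rate) fails. Theorem 3.2 thus covers every fixed $c$ for which the statement is true.
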